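\documentclass[reqno]{amsart}

\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A tournament proof of the vector-contraction inequality for $p$-stable variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Zatarain-Vera \cite{ZV}, following Maurer \cite{Maurer}, bounded the Rademacher average of Lipschitz functions on $\ell_p$, $1<p<2$, by a $p$-stable average. We give a direct proof, with the best constant. The $2^n$ sign vectors play a knockout tournament scored by the stable variables, and the two sides of the inequality are compared term by term at the champion.
\end{abstract}

\maketitle

We begin with the random variables that appear in the bound.

\begin{definition}
Let $1<p<2$. We say that a real random variable $X$ is nontrivial $p$-stable if there is $\sigma>0$ with
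\[
\E\exp(itX)=\exp(-\sigma^p|t|^p/2),\qquad t\in\R .
\]
\end{definition}

Such a variable is symmetric. If $X_1,X_2,\dots$ are independent copies of it, multiplying characteristic functions gives
\begin{equation}\label{stability}
\sum_{k=1}^K v_kX_k\stackrel{d}{=}\Big(\sum_{k=1}^K|v_k|^p\Big)^{1/p}X .
\end{equation}

Throughout, $\epsilon_1,\dots,\epsilon_n$ are independent uniform signs, independent of all the stable variables. The scalar contraction inequality \cite{LeTa,MeirZhang} removes a Lipschitz loss from a Rademacher average: for a class $\mathcal F$ of real functions, points $x_1,\dots,x_n$ and $L$-Lipschitz maps $h_i:\R\to\R$,
\begin{equation}\label{scalar}
\E\sup_{f\in\mathcal F}\sum_i\epsilon_ih_i(f(x_i))\le L\,\E\sup_{f\in\mathcal F}\sum_i\epsilon_if(x_i).
\end{equation}
Maurer \cite{Maurer} obtained a version for Lipschitz maps on $\ell_2$, with a doubly indexed family of symmetric subgaussian variables on the right. Zatarain-Vera \cite{ZV} carried it over to $\ell_p$ and $p$-stable variables; this is Theorem \ref{main} below.

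Both papers follow the method of Meir and Zhang \cite{MeirZhang}. A lemma first replaces a single sign in the presence of an arbitrary extra function. It is proved by merging two suprema into a supremum over pairs, inserting and then removing an absolute value, and splitting the supremum again. An induction then applies the lemma conditionally to suprema of sums that mix the two kinds of variables.

The proof below needs neither that lemma nor the mixed sums. We construct one random point at which each of the $n$ terms can be compared separately, and suprema enter only in the last step. What we keep from the earlier proofs is the use of the Lipschitz condition on two points at a time. The construction is modelled on the tournament sampling used by Dathathri et al.\ \cite{SynthID} to watermark text, where a knockout with a fresh random score in each round raises the winner's scores without changing its distribution. Comparing expected suprema through a random index of prescribed distribution is an idea going back to Fernique; see \cite{vanHandel,BeMa} for recent uses. We do not know of an earlier proof of a contraction inequality by a tournament.

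The only fact we need about stable variables is the classical embedding of $\ell_p$ in $L_1$ (see \cite{LeTa}). We include its proof.

\begin{proposition}
Let $X,X_1,X_2,\dots$ be independent copies of a nontrivial $p$-stable variable, $1<p<2$. Then $0<\E|X|<\infty$, and for each $v\in\ell_p$ the series $\sum_kv_kX_k$ converges in $L_1$, with
\begin{equation}\label{isometry}
\E\Big|\sum_kv_kX_k\Big|=\|v\|_p\,\E|X| .
\end{equation}
\end{proposition}

\begin{proof}
From $|u|=\frac2\pi\int_0^\infty(1-\cos tu)\,t^{-2}\,dt$ we get $\E|X|=\frac2\pi\int_0^\infty(1-e^{-\sigma^pt^p/2})\,t^{-2}\,dt$, which is positive, and finite because $p>1$. For finitely supported $v$, \eqref{isometry} follows from \eqref{stability}. So for $v\in\ell_p$ the partial sums are Cauchy in $L_1$, and \eqref{isometry} passes to the limit.
\end{proof}

These series are defined only almost surely, so we follow the usual convention that the expected supremum of a process over a nonempty set $S$ is the supremum of its expected maxima over finite subsets of $S$. This is the ordinary expectation when $S$ is countable, and also for the left side of \eqref{goal} for every $S$. Any measurable upper bound for the process has at least this expectation, so the convention does not weaken the theorem.

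\begin{theorem}[Zatarain-Vera]\label{main}
Let $X$ be nontrivial $p$-stable, $1<p<2$, and put $C=1/\E|X|$. Let $S$ be any nonempty set, and suppose that $\psi_i:S\to\R$ and $\phi_i:S\to\ell_p$, $1\le i\le n$, satisfy
\[
\psi_i(s)-\psi_i(s')\le\|\phi_i(s)-\phi_i(s')\|_p\qquad\text{for all }s,s'\in S .
\]
If $X_{ik}$, $1\le i\le n$, $k\ge1$, are independent copies of $X$, then
\begin{equation}\label{goal}
\E\sup_{s\in S}\sum_i\epsilon_i\psi_i(s)\le C\,\E\sup_{s\in S}\sum_{i,k}X_{ik}\phi_i(s)_k .
\end{equation}
\end{theorem}

\begin{proof}
Call the vectors $y\in\{-1,1\}^n$ players. Give each player an arbitrary point $s_y\in S$ and the scores
\[
Z_i(y)=C\sum_kX_{ik}\phi_i(s_y)_k,\qquad 1\le i\le n .
\]
The random vectors $Z_1,\dots,Z_n$ are independent, symmetric and centered.

The players enter an $n$-round knockout tournament. Before round $i$ there is one survivor for each value of $(y_i,\dots,y_n)$. In round $i$, survivors that agree in the coordinates after the $i$-th are paired, and the one with the larger score $Z_i$ wins. A tie goes to the player whose $i$-th coordinate is $\epsilon_i$. Let $\eta$ be the champion, and let $\mathcal G_i$ be the $\sigma$-field generated by $(Z_j,\epsilon_j)$, $j\le i$.

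The pair $(Z_i,\epsilon_i)$ is symmetric and independent of $\mathcal G_{i-1}$, and changing its sign reverses every result of round $i$. Thus, whatever happened earlier, a survivor wins its next match with probability $\frac12$. Given $\mathcal G_i$, each of the $2^{n-i}$ remaining players therefore becomes champion with probability $2^{-(n-i)}$:
\begin{equation}\label{fair}
\text{given $\mathcal G_i$, the champion is uniform among the survivors of $i$ rounds.}
\end{equation}

Fix $i\ge1$ and condition on $\mathcal G_{i-1}$, which determines the pairings of round $i$. Let $w$ be the winner of one of its matches, between $a$ and $b$ with $a_i=1$ and $b_i=-1$. Then
\[
Z_i(w)=\tfrac12\big(Z_i(a)+Z_i(b)\big)+\tfrac12\big|Z_i(a)-Z_i(b)\big| .
\]
The scores are centered and the match is fair, so \eqref{isometry} and the hypothesis give
\[
\E\big[Z_i(w)-w_i\psi_i(s_w)\,\big|\,\mathcal G_{i-1}\big]
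=\tfrac12\|\phi_i(s_a)-\phi_i(s_b)\|_p-\tfrac12\big(\psi_i(s_a)-\psi_i(s_b)\big)\ge0 .
\]
Since $Z_i$ is $\mathcal G_i$-measurable, \eqref{fair} shows that $\E[Z_i(\eta)-\eta_i\psi_i(s_\eta)\mid\mathcal G_i]$ is the average of $Z_i(w)-w_i\psi_i(s_w)$ over the winners $w$ of round $i$. Hence
\[
\E\,\eta_i\psi_i(s_\eta)\le\E Z_i(\eta).
\]
Now sum over $i$. By \eqref{fair} with $i=0$, the champion is uniform on $\{-1,1\}^n$, so
\[
2^{-n}\sum_y\sum_iy_i\psi_i(s_y)\le\E\sum_iZ_i(\eta)\le C\,\E\sup_{s\in S}\sum_{i,k}X_{ik}\phi_i(s)_k .
\]
Taking the supremum over each of the points $s_y$ gives \eqref{goal}.
\end{proof}

Matches in the same round may be dependent; the proof uses only that each of them is fair. It involves only finitely many integrable variables, so neither side of \eqref{goal} has to be assumed finite. The constant cannot be lowered: for $n=1$, $S=\{-1,1\}$, $\psi_1(s)=s$ and $\phi_1(s)=(s,0,0,\dots)$, inequality \eqref{goal} reads $1\le C\,\E|X|$.

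Stability entered only through \eqref{isometry}. The same tournament proves
\[
\E\sup_{s\in S}\sum_i\epsilon_i\psi_i(s)\le\E\sup_{s\in S}\sum_iW_i(s)
\]
for any independent, integrable, symmetric processes $W_1,\dots,W_n$ on $S$ with $\psi_i(s)-\psi_i(s')\le\E|W_i(s)-W_i(s')|$. One takes $Z_i(y)=W_i(s_y)$ and breaks ties with signs independent of the $W_i$. This includes \eqref{scalar} and, by Khintchine's inequality, Maurer's theorem.

We close with a question from the end of \cite{ZV}, which is independent of the proof above. Is there a universal constant $K$ such that
\begin{equation}\label{question}
\E\sup_{f\in\mathcal F}\sum_i\epsilon_ih(f(x_i))\le KL\,\E\sup_{f\in\mathcal F}\Big\|\sum_i\epsilon_if(x_i)\Big\|_p
\end{equation}
for all classes $\mathcal F$ of $\ell_p$-valued functions and all $L$-Lipschitz $h:\ell_p\to\R$? The answer is no for $p=2$ \cite{Maurer} and for $1<p<2$ \cite{ZV}, and the case $p=1$ was left open in \cite{ZV}. It also fails, even for functions with values in the unit ball: it suffices to replace the basis vectors in Maurer's example by Rademacher functions.

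Index the first $2^n$ coordinates of $\ell_1$ by $y\in\{-1,1\}^n$, and let $r_i\in\ell_1$ have entries $2^{-n}y_i$ there and zero elsewhere. Then $\|r_i\|_1=1$, and for real $c_1,\dots,c_n$,
\[
\Big\|\sum_ic_ir_i\Big\|_1=\E\Big|\sum_ic_i\epsilon_i\Big|\le\Big(\sum_ic_i^2\Big)^{1/2}.
\]
Take $x_i=i$, $h=\|\cdot\|_1$ and $L=1$, and let $\mathcal F$ consist of all functions on $\{1,\dots,n\}$ with $f(i)\in\{0,r_i\}$ for each $i$. The left side of \eqref{question} is $\E|\{i:\epsilon_i=1\}|=n/2$, while the right side is at most $K\sqrt n$. So \eqref{question} fails for $p=1$ as soon as $n>4K^2$.

\end{document}
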